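# The Breakdown Point of Spectral Clipping Is √2 − 1

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral clipping is meant to protect matrix optimizers from low-rank noise spikes. Its analysis by Jiang, Semenov and Stich (2026) covers centered spikes with independent left and right directions that barely overlap the gradient. We ask how much overlap clipping can tolerate when the spikes have unlimited size.

We measure overlap by the *exposure* $p$, the largest average weight that a spike's row or column space puts on a fixed direction. As the clipping threshold shrinks, the worst-case alignment of the update with the true gradient is exactly $1-(1+\sqrt2)p$ for arbitrary spikes, $1-2p$ for symmetric spikes, and $(1-p)^2$ in the original model. The breakdown point is therefore $\sqrt2-1$ for every shape from $2\times2$ upward, and no function of a single stochastic gradient has a higher one.

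Below that point, SGD with hard or soft spectral clipping reaches $\mathbb E\|\nabla f\|_F\le\epsilon$ in $O(r\epsilon^{-2})$ iterations under rank-$r$ spikes, with no moment assumption. The previous bound scales as $\epsilon^{-4}$. The main tool is a sharp reverse triangle inequality for the nuclear norm.

## 1. Introduction

Many recent optimizers for large language models act on the singular values of their updates. Muon (Jordan et al., 2024) sets them all to one. SPECTRA (Jiang et al., 2026) caps them at a threshold $c$. One motivation for SPECTRA is that gradient noise contains a few very large singular values, which clipping can suppress without erasing the rest of the gradient.

However, the supporting theory leaves two questions open.

First, Lemma 4.2 of Jiang et al. assumes rank-$r$ spikes that are centered, have independent left and right factors, and have exposure at most $1/(25r)$. In a linear layer, both factors of a per-example gradient come from the same example, so independence is a strong requirement. How much exposure does clipping survive without it, and could another transformation survive more?

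Second, their threshold lies above the spectral norm of the gradient. A clipped spike then acts as ordinary bounded noise, and the complexity scales as $\epsilon^{-4}$. What happens when the threshold lies below the signal?

**Contributions.**

**1) Exact Worst-Case Alignment.** We determine how much descent spectral clipping retains in three noise classes. The breakdown points are $\sqrt2-1$, $1/2$ and $1$. The last applies to the model of Jiang et al. and replaces their condition $25\kappa r^2\le q$ by $\kappa r<q$.

**2) Optimality among All Gradient Maps.** Orthogonalization, the small-threshold limit of clipping, is exactly minimax in each class. Beyond $\sqrt2-1$, every locally bounded map fails, whether or not it is spectral, monotone or continuous.

**3) The Noiseless Dependence on $\epsilon$.** Plain spectrally clipped SGD, with one sample per step, needs $O(r\epsilon^{-2})$ iterations everywhere below the breakdown point.

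**4) A Median for Matrices.** The same constant is the sharp threshold for exact recovery by the nuclear-norm median.

**Notations.** Matrices are $m\times n$ and $q:=\min(m,n)\ge2$. We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $|X|:=(X^TX)^{1/2}$. If $X=\sum_i\sigma_iu_iv_i^T$ with all $\sigma_i>0$, then $\operatorname{orth}(X):=\sum_iu_iv_i^T$. The orthogonal projections onto the column and row spaces of $N$ are $P_N$ and $Q_N$, and $P^\perp:=I-P$.

Appendix A covers further literature, and the remaining appendices contain the proofs.

## 2. Preliminaries and Setup

We observe $g=G+N$, where $G$ is the true gradient and $N$ is the spike. Throughout, $\Phi_c$ denotes either operator of Jiang et al.:
$$
\operatorname{clip}^{\rm sp}_c(X)=\sum_i\min(\sigma_i,c)\,u_iv_i^T
\qquad\text{or}\qquad
H_c(X)=(I+XX^T/c^2)^{-1/2}X .
$$
In both cases $\Phi_c(X)/c\to\operatorname{orth}(X)$ as $c\to0$.

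Each operator is the gradient of a convex potential $h(X)=\sum_i\rho(\sigma_i)$. For hard clipping, $\rho$ is the Huber function, equal to $\sigma^2/2$ up to $c$ and to $c\sigma-c^2/2$ afterwards. For soft clipping, $\rho(\sigma)=c\sqrt{\sigma^2+c^2}-c^2$.

**Definition 2.1.** A random matrix $N$ has *exposure at most $p$* if $\mathbb E[P_N]\preceq pI_m$ and $\mathbb E[Q_N]\preceq pI_n$.

This places no restriction on the singular values of $N$, which may have no moments. We consider three classes and attach a function $\delta(p)$ to each.

| Class | Additional assumption | $\delta(p)$ | Zero of $\delta$ |
|---|---|---|---|
| Arbitrary | none | $1-(1+\sqrt2)p$ | $\sqrt2-1$ |
| Balanced | $\mathbb E[\operatorname{orth}(N)]=0$ | $1-2p$ | $1/2$ |
| Independent | balanced, and $P_N,Q_N$ independent | $(1-p)^2$ | $1$ |

Every symmetric distribution is balanced. Assumption 4.5 of Jiang et al., with anisotropy parameter $\kappa$, belongs to the independent class with $p=\kappa r/q$.

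**Phenomenon I: Reversing the Gradient.** An adversary can reverse $G$ in a fraction $p$ of the samples, at exposure $p$. A normalized update then keeps a fraction $1-2p$ of its descent. For scalars and vectors nothing worse can happen, which suggests a breakdown point of $1/2$.

**Phenomenon II: Tilted Spikes.** Matrices admit a cheaper attack, which uses the signal's column direction in some samples and its row direction in others. Fix orthonormal pairs $u_1,u_2$ and $v_1,v_2$, and put $s:=\sqrt2-1$ and $t:=\sqrt{1-s^2}$. Let $N=0$ with probability $1-w$. Otherwise choose $N$ uniformly among the four matrices
$$
-\ell\,u_1(sv_1\pm tv_2)^T,\qquad-\ell\,(su_1\pm tu_2)v_1^T. \tag{1}
$$
Then $\mathbb E[P_N]=\frac w2\big((1+s^2)u_1u_1^T+t^2u_2u_2^T\big)$, and similarly for $Q_N$. The exposure is thus $p=(2-\sqrt2)w$.

For $G=\gamma u_1v_1^T$, each corrupted sample has rank one. Its singular value and its cosine with $G$ are
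$$
\sigma_\ell=\sqrt{(\gamma-\ell s)^2+\ell^2t^2},\qquad a_\ell=\frac{\gamma-\ell s}{\sigma_\ell}\ \xrightarrow{\ \ell\to\infty\ }\ -s .
$$
The fraction of descent left after orthogonalization tends to
$$
1-w-ws=1-(1+\sqrt2)p. \tag{2}
$$
We will show that no attack is stronger, for any signal and any noise rank.

## 3. Spectral Clipping below the Signal: Exact Worst-Case Alignment

When $c<\|G\|_2$, clipping acts on the signal as well as on the spike, and the two need not be separated by a spectral gap. We therefore work with potentials and avoid perturbing singular vectors. The starting point is deterministic.

**Proposition 3.1 (Reverse triangle inequality).** *For any $G$ and $N$, let $\tau:=\operatorname{tr}(P_N|G^T|)+\operatorname{tr}(Q_N|G|)$. Then*
$$
\|G+N\|_*\ \ge\ \|G\|_*+\|N\|_*-\frac{1+\sqrt2}{2}\,\tau, \tag{3}
$$
$$
\|G+N\|_*\ \ge\ \|G\|_*+\|N\|_*+\langle\operatorname{orth}(N),G\rangle-\tau. \tag{4}
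$$
*The constant in (3) cannot be reduced.*

The loss $\tau$ depends on the subspaces of $N$ but not on its size. It is also linear in the projections, so exposure $p$ gives $\mathbb E[\tau]\le2p\|G\|_*$.

**Theorem 3.2.** *Let $N$ belong to one of the three classes with exposure at most $p\le1$, and suppose that $\delta:=\delta(p)\ge0$. Then, for every $G$,*
$$
\mathbb E\langle G,\operatorname{orth}(G+N)\rangle\ \ge\ \delta\|G\|_*. \tag{5}
$$
*If also $\operatorname{rank}N\le r$ almost surely, then for every $c>0$ the update $Y:=\Phi_c(G+N)$ satisfies*
$$
\mathbb E\Big[\langle G,Y\rangle-\tfrac12\|Y\|_F^2\Big]\ \ge\ h(\delta G)-3rc^2. \tag{6}
$$

The left side of (6) is the quantity that appears in the descent lemma. The error term involves neither the dimension nor the spike size. To obtain it, we embed $G$ in a larger matrix for which clipping can be compared with orthogonalization (Lemma B.3).

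### 3.1 Extensions: The Nuclear-Norm Median

**Corollary 3.3.** *Let $g_i=G+N_i$ for $i=1,\dots,B$, and suppose that*
$$
\Big\|\frac1B\sum_iP_{N_i}\Big\|_2<\sqrt2-1,\qquad\Big\|\frac1B\sum_iQ_{N_i}\Big\|_2<\sqrt2-1 .
$$
*Then $G$ is the unique minimizer of $X\mapsto\sum_i\|g_i-X\|_*$. The statement is false for any larger constant.*

*For i.i.d. spikes of exposure $p<\sqrt2-1$, the hypothesis fails with probability at most $(m+n)\exp\big(-2B(\sqrt2-1-p)^2\big)$.*

No structure is assumed for $G$, and every one of the samples may be corrupted.

## 4. Optimality among All Gradient Maps

We now replace clipping by an arbitrary Borel map $\Psi:\mathbb R^{m\times n}\to\mathbb R^{m\times n}$. The map may be designed with knowledge of $p$ and of the noise class.

**Theorem 4.1 (Minimax alignment).** *Fix a class and $p\le1$ with $\delta(p)\ge0$. In the independent class, assume $p\ge1/q$. Then*
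$$
\max_{\Psi:\ \|\Psi(\cdot)\|_2\le1}\ \ \inf_{G\ne0,\ N}\ \frac{\mathbb E\langle G,\Psi(G+N)\rangle}{\|G\|_*}\ =\ \delta(p),
$$
*and $\Psi=\operatorname{orth}$ attains the maximum. The value is unchanged if $G$ and $N$ are restricted to rank at most one.*

One might hope to resist (1) by discarding large singular values, as TruncatedSGD does (Shumaylov et al., 2026), or by using an unbounded map. Neither helps.

**Theorem 4.2 (Universal breakdown).** *Let $p>\sqrt2-1$ and let $\Psi$ be bounded on bounded sets. There exist a rank-one $G$ and a finitely supported $N$, of rank at most one and exposure at most $p$, such that*
$$
\mathbb E\langle G,\Psi(G+N)\rangle\le0 .
$$

For clipping itself the failure is strict, and unbiasedness does not prevent it.

**Proposition 4.3.** *Let $p>\sqrt2-1$ and $c>0$. There exist a smooth convex $f\ge0$, a point $X_0$, and a finitely supported zero-mean noise of rank at most one and exposure at most $p$ with the following property. For every $\eta>0$, the iterates $X_{k+1}=X_k-\eta\Phi_c(\nabla f(X_k)+N_k)$ satisfy $f(X_k)\to\infty$ with positive probability.*

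**Remark 4.4.** The barrier comes from transforming one sample at a time, since the law of $g$ determines $G$ for every $p<1/2$. To see this, suppose $g=G_1+N_1=G_2+N_2$ with both exposures at most $p$, and put $D:=G_1-G_2$. Then $P_{N_1}^\perp DQ_{N_2}^\perp=0$. Lemma B.2 gives $\|D\|_*\le2p\|D\|_*$ after taking expectations, so $D=0$.

## 5. Convergence under Spikes of Unlimited Size

**Assumption 5.1.** The gradient of $f$ is $L_F$-Lipschitz in the Frobenius norm, and $f(X_0)-\inf f\le F^0$. At step $k$ we observe $g_k=\nabla f(X_k)+N_k$. Conditionally on the past, $N_k$ has rank at most $r$ and belongs to a fixed class with exposure at most $p$, where $\delta:=\delta(p)>0$.

The law of $N_k$ may depend on the entire history. Let $\hat X_K$ be uniform on $\{X_0,\dots,X_{K-1}\}$.

**Theorem 5.2.** *Under Assumption 5.1, run*
$$
X_{k+1}=X_k-\frac1{L_F}\Phi_c(g_k),\qquad c=\frac12\sqrt{\frac{L_FF^0}{rK}} .
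$$
*Then*
$$
\mathbb E\|\nabla f(\hat X_K)\|_F\ \le\ \frac4\delta\sqrt{\frac{rL_FF^0}{K}} .
$$

*Suppose instead that $f$ is $L_2$-smooth with respect to the spectral norm, and run $X_{k+1}=X_k-\sqrt{2F^0/(L_2K)}\,\operatorname{orth}(g_k)$. Then, with no restriction on the rank of the noise,*
$$
\mathbb E\|\nabla f(\hat X_K)\|_*\ \le\ \frac1\delta\sqrt{\frac{2L_2F^0}{K}} .
$$

**Comparisons.** For the same update rule, Theorem 4.6 of Jiang et al. requires on the order of
$$
\frac{L_FF^0}{\epsilon^2}+\min(\sqrt rM,\ell)^2\,\frac{rL_FF^0}{\epsilon^4}
$$
iterations, where $M$ bounds $\|\nabla f\|_2$ and $\ell$ is the spike size. Theorem 5.2 requires $16rL_FF^0/(\delta^2\epsilon^2)$, and $\delta>0.92$ under their assumptions. Our parameters do not involve $M$, $\ell$ or $p$. In high dimension, the dependence on $\epsilon$ is optimal even without noise (Carmon et al., 2020). We do not claim that the factor $r$ is necessary.

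Their theorem controls the second moment of the gradient norm, whereas Theorem 5.2 controls the first. Under their assumptions, which include a bound $\|\nabla f\|_F\le R$, Corollary 3.3 gives the second moment at a logarithmic cost. Run $K=\lceil4L_FF^0/\epsilon^2\rceil$ steps of gradient descent, replacing each gradient by the median of $O\big(\log((m+n)KR^2/\epsilon^2)\big)$ samples. All the medians are exact except with probability $\epsilon^2/(2R^2)$, and so $\mathbb E\|\nabla f(\hat X_K)\|_F^2\le\epsilon^2$.

## 6. Conclusion

Spectral clipping tolerates arbitrary spikes up to exposure $\sqrt2-1$, and no transformation of a single gradient tolerates more. Below this point, a small threshold removes the dependence on spike size and gives an $\epsilon^{-2}$ rate.

Our results are theoretical. They concern exact clipping under pure spike noise, without momentum or weight decay. Natural next steps are: 1) to find the breakdown point of maps that see two or more samples; 2) to settle the dependence on $r$; 3) to account for finitely many Newton–Schulz iterations; and 4) to measure exposure during language model training.

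# Appendix

## A. More Related Work

**Spectral Clipping.** The closest work is Jiang et al. (2026), from which we take both operators and the anisotropy condition behind Definition 2.1. Yukhimchuk et al. (2026) study spectral clipping under heavy-tailed noise. Liu et al. (2026) place clipping inside the momentum recursion, and Li et al. (2026) interpret momentum as a spectral filter preceding orthogonalization. Smirnova and Kravatskiy (2026) give noiseless ascent examples for orthogonalization composed with sign compression. To our knowledge, none of these works determines a breakdown point.

**Connection to Robust Statistics.** Breakdown points go back to Hampel (1971), and the geometric median attains $1/2$ (Lopuhaä and Rousseeuw, 1991). Sign descent works when each sign is correct with probability above $1/2$ (Safaryan and Richtárik, 2021). Clipping is known to bias unbiased gradients (Koloskova et al., 2023). Proposition 4.3 locates the exposure at which that bias can reverse descent at every threshold.

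**Matrix Inequalities.** The test matrix in (8) is the standard nuclear-norm subgradient (Watson, 1992). Lemma B.1 is the unnormalized form of the inequalities of Fuchs and van de Graaf (1999). Lemma B.3 uses the dilation of Halmos (1950), and Lemma B.4 is the usual invariance reduction of minimax theory. The step specific to this paper is to apply the two halves of Lemma B.1 to complementary compressions of the same matrix.

## B. Useful Lemmas

We use standard facts about convex spectral functions (Lewis, 1995). The conjugate of $h$ is $h^*(Z)=\sum_i\rho^*(\sigma_i(Z))$, and it is finite exactly when $\|Z\|_2\le c$. Here $\rho^*(z)=z^2/2$ for hard clipping and $\rho^*(z)=c^2-c\sqrt{c^2-z^2}$ for soft clipping. Hence, for $\|Z\|_2\le c$,
$$
\tfrac12\|Z\|_F^2\le h^*(Z)\le\|Z\|_F^2,\qquad h(X)\ge\langle Z,X\rangle-h^*(Z), \tag{7}
$$
with equality in the last relation when $Z=\Phi_c(X)$. The choices $Z=cX/\|X\|_F$ and $Z=c\operatorname{orth}(X)$ give
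$$
h(X)\ge c\|X\|_F-c^2,\qquad h(X)\ge c\|X\|_*-qc^2 .
$$

**Lemma B.1 (Fuchs–van de Graaf).** *Let $X$ and $Y$ have the same number of columns. Put $\theta:=\|X\|_F^2+\|Y\|_F^2$ and $F:=\|XY^T\|_*$. Then*
$$
\theta-2F\ \le\ \|X^TX-Y^TY\|_*\ \le\ \sqrt{\theta^2-4F^2}.
$$

*Proof.* Let $A=|X|$ and $B=|Y|$, so that $F=\|AB\|_*$. The inequality of Powers and Størmer (1970) states that $\|A-B\|_F^2\le\|A^2-B^2\|_*$ for positive semidefinite $A,B$. Since $\|A-B\|_F^2=\theta-2\operatorname{tr}(AB)\ge\theta-2F$, the left bound follows.

For the right bound, choose an orthogonal $O$ with $\langle A,OB\rangle=F$. The matrix $A^2-B^2$ is the symmetric part of $(A-OB)^T(A+OB)$. Its nuclear norm is therefore at most $\|A-OB\|_F\|A+OB\|_F=\sqrt{(\theta-2F)(\theta+2F)}$. ∎

**Lemma B.2.** *Let $P,Q$ be orthogonal projections. Put $\tau:=\operatorname{tr}(P|G^T|)+\operatorname{tr}(Q|G|)$ and $F:=\|PGQ\|_*$. Then*
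$$
\|P^\perp GQ^\perp\|_*\ \ge\ \|G\|_*-\frac\tau2-\frac12\sqrt{\tau^2-4F^2}\ \ge\ \|G\|_*-\tau .
$$

*Proof.* From a compact SVD $G=U\Sigma V^T$, set $X=U\Sigma^{1/2}$ and $Y=V\Sigma^{1/2}$. Then $G=XY^T$ and $\|PX\|_F^2+\|QY\|_F^2=\tau$. Because $X^TX=Y^TY$,
$$
X^TP^\perp X-Y^TQ^\perp Y=-\big(X^TPX-Y^TQY\big).
$$
Apply the left bound of Lemma B.1 to $(P^\perp X,Q^\perp Y)$ and the right bound to $(PX,QY)$. This yields
$$
2\|G\|_*-\tau-2\|P^\perp GQ^\perp\|_*\le\sqrt{\tau^2-4F^2}.\qquad∎
$$

In the next lemma, a tilde means padding with zeros, with the original matrix in the top-left corner.

**Lemma B.3 (Lifting).** *For either potential and every $G$, there exist a larger matrix $\hat G$ and matrices $A,B\succeq0$ with $c\operatorname{tr}A\le h(G)$ and $c\operatorname{tr}B\le h(G)$, such that:*

*(i) $h(G+N)-h(G)\ge c\big(\|\hat G+\tilde N\|_*-\|\hat G\|_*\big)$ for all $N$;*

*(ii) the top-left $m\times m$ block of $|\hat G^T|$ is at most $cI+A$, and the top-left $n\times n$ block of $|\hat G|$ is at most $cI+B$, in the semidefinite order.*

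*Proof.* **Soft clipping.** We have $h(X)=c\,\|[X,\ cI_m]\|_*-mc^2$. Hence (i) holds with equality for $\hat G=[G,\ cI_m]$. Take
$$
A=(GG^T+c^2I)^{1/2}-cI,\qquad B=(G^TG+c^2I)^{1/2}-cI .
$$
Both have trace $h(G)/c$, and $|\hat G^T|=cI+A$. The top-left block of $|\hat G|$ is $G^T(GG^T+c^2I)^{-1/2}G\preceq cI+B$.

**Hard clipping.** Let $C=\operatorname{clip}^{\rm sp}_c(G)$ and $S=G-C$, so that $h(G)=c\|S\|_*+\frac12\|C\|_F^2$. With $J=C/c$ and $d=m+n$, the $d\times d$ matrix
$$
W=\begin{pmatrix}J&(I-JJ^T)^{1/2}\\(I-J^TJ)^{1/2}&-J^T\end{pmatrix}
$$
is orthogonal. Set $\hat G=cW+\tilde S$.

Every singular pair $(u,v)$ of $S$ with nonzero singular value satisfies $Jv=u$ and $J^Tu=v$. It follows that $\hat G=W(cI+|S|\oplus0)$. This gives (ii) with $A=|S^T|$ and $B=|S|$, and also $\|\hat G\|_*=cd+\|S\|_*$.

Choose an orthogonal $O$ with $\langle O,\hat G+\tilde N\rangle=\|\hat G+\tilde N\|_*$, and let $Z$ be the top-left $m\times n$ block of $cO$. Then $\|Z\|_2\le c$ and
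$$
\tfrac12\|Z-C\|_F^2\le\tfrac{c^2}2\|O-W\|_F^2=c^2d-c^2\langle O,W\rangle .
$$
Using (7) with $h^*(Z)=\frac12\|Z\|_F^2$, we obtain
$$
\begin{aligned}
h(G+N)&\ge\langle Z,S+N\rangle+\tfrac12\|C\|_F^2-\tfrac12\|Z-C\|_F^2\\
&\ge c\,\|\hat G+\tilde N\|_*+\tfrac12\|C\|_F^2-c^2d .
\end{aligned}
$$
The last two terms sum to $h(G)-c\|\hat G\|_*$, which proves (i). ∎

**Lemma B.4 (Averaging).** *Let $(u_i)$ and $(v_j)$ be the columns of independent Haar orthogonal matrices. For a Borel map $\Psi$ that is bounded on bounded sets, define*
$$
\varphi(\sigma):=\mathbb E\langle u_1v_1^T,\Psi(\sigma u_1v_1^T)\rangle,\qquad\sigma>0 .
$$
*If $a^2+b^2=1$ and $j\ge2$, then*
$$
\mathbb E\big\langle u_1v_1^T,\Psi\big(\sigma u_1(av_1+bv_j)^T\big)\big\rangle=a\,\varphi(\sigma).
$$
*The same holds with left and right exchanged.*

*Proof.* The vectors $x=av_1+bv_j$ and $y=bv_1-av_j$ form a uniformly random orthonormal pair, independent of $u_1$. We have $v_1=ax+by$ and $\mathbb E[y\mid x,u_1]=0$. ∎

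## C. Analysis of the Alignment

### C.1 Proof of Proposition 3.1

Write $P=P_N$, $Q=Q_N$ and $T=\operatorname{orth}(N)$. The matrix $T+\operatorname{orth}(P^\perp GQ^\perp)$ has spectral norm at most one. Pairing it with $G+N$ gives
$$
\|G+N\|_*\ge\|N\|_*+\langle T,G\rangle+\|P^\perp GQ^\perp\|_* . \tag{8}
$$
The second bound of Lemma B.2 now gives (4).

For (3), note that $\langle T,G\rangle=\langle T,PGQ\rangle\ge-F$. By the first bound of Lemma B.2, the total loss is at most
$$
\frac\tau2+F+\sqrt{\frac{\tau^2}4-F^2}\ \le\ \frac\tau2+\frac{\tau}{\sqrt2},
$$
where the inequality is Cauchy–Schwarz.

For sharpness, take $G=u_1v_1^T$ and any matrix $N$ in (1). Then $\tau=1+s^2$, while $\|G\|_*+\|N\|_*-\|G+N\|_*\to1+s$ as $\ell\to\infty$. The ratio $(1+s)/(1+s^2)$ equals $(1+\sqrt2)/2$. ∎

### C.2 Proof of Theorem 3.2

Keep the notation $P,Q,T$. By the equality case of (7) and $\|Y\|_2\le c$,
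$$
\langle G,Y\rangle-\tfrac12\|Y\|_F^2\ \ge\ h(G+N)-\langle N,Y\rangle\ \ge\ h(G+N)-c\|N\|_*=:\Gamma .
$$
The random variable $\Gamma$ is bounded for fixed $G$ and $c$, so no moments of $N$ are needed. It remains to bound $\mathbb E[\Gamma]$ from below.

**Arbitrary and balanced classes.** Let $\hat\tau$ be the quantity $\tau$ for the pair $(\hat G,\tilde N)$ of Lemma B.3. Part (ii) gives $\hat\tau\le2rc+\operatorname{tr}(PA)+\operatorname{tr}(QB)$. Therefore
$$
c\,\mathbb E[\hat\tau]\le2rc^2+2p\,h(G).
$$
In the arbitrary class, part (i) and (3) give $\Gamma\ge h(G)-\frac{1+\sqrt2}2c\hat\tau$.

In the balanced class, part (i) and (4) give $\Gamma\ge h(G)+c\langle\tilde T,\hat G\rangle-c\hat\tau$. The middle term has mean zero, because $\hat G$ is deterministic.

In both cases $\mathbb E[\Gamma]\ge\delta h(G)-3rc^2$. Convexity and $h(0)=0$ imply $\delta h(G)\ge h(\delta G)$.

**Independent class.** Apply (7) with $Z=cT+\Phi_c(P^\perp GQ^\perp)$. The two summands have orthogonal column spaces and orthogonal row spaces, so $h^*$ is additive on them. Since $h^*(cT)\le rc^2$,
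$$
\Gamma\ge c\langle T,G\rangle+h(P^\perp GQ^\perp)-rc^2 .
$$
Balance, independence and Jensen's inequality yield
$$
\mathbb E[\Gamma]\ge h\big(\mathbb E[P^\perp]\,G\,\mathbb E[Q^\perp]\big)-rc^2 .
$$
Both expected projections are at least $(1-p)I$. Each singular value of the product is thus at least $(1-p)^2\sigma_i(G)$, and (6) follows.

Finally, apply (6) with $r=q$, divide by $c$, and let $c\to0$. Bounded convergence and $h(\delta G)\ge\delta c\|G\|_*-qc^2$ give (5). ∎

### C.3 Proof of Corollary 3.3

Let $p'$ be the larger of the two norms in the hypothesis. Apply (3) to each pair $(G-X,N_i)$ and average:
$$
\frac1B\sum_i\|g_i-X\|_*\ \ge\ \frac1B\sum_i\|g_i-G\|_*+\big(1-(1+\sqrt2)p'\big)\|G-X\|_* .
$$
This proves uniqueness.

For sharpness, realize (1) as an empirical distribution with rational $w$ slightly above $1/\sqrt2$. Along $X=G-\gamma u_1v_1^T$, the averaged objective has right derivative $1-w-ws<0$ at $\gamma=0$.

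For the last claim we use Tropp (2012, Theorem 5.1). For $B$ i.i.d. matrices $0\preceq P_i\preceq I_m$ with $\mathbb E[P_i]\preceq pI$, and for $p\le\alpha\le1$, it gives
$$
\Pr\Big[\Big\|\frac1B\sum_iP_i\Big\|_2\ge\alpha\Big]\le m\,e^{-B\,\mathrm{KL}(\alpha\|p)} .
$$
Take $\alpha=\sqrt2-1$, use $\mathrm{KL}(\alpha\|p)\ge2(\alpha-p)^2$, and add the bounds for the two sides. ∎

## D. Analysis of the Lower Bounds

Take $G=\gamma u_1v_1^T$, with the bases random as in Lemma B.4. For each fixed choice of bases, the noise distributions below are admissible. It therefore suffices to bound the average over the bases of $\mathbb E\langle G,\Psi(G+N)\rangle/\gamma$, which we call the *gain*. For the tilted spikes (1), Lemma B.4 shows that the gain is
$$
(1-w)\varphi(\gamma)+w\,a_\ell\,\varphi(\sigma_\ell). \tag{9}
$$
Put $\varphi_*:=\liminf_{\sigma\to\infty}\varphi(\sigma)$.

### D.1 Proof of Theorem 4.1

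By (5), orthogonalization achieves $\delta(p)$. For the converse, fix $\Psi$ with $\|\Psi(\cdot)\|_2\le1$, so that $|\varphi|\le1$.

**Arbitrary class.** Use (1) with $w=p/(2-\sqrt2)$. As $\ell\to\infty$, the upper limit of (9) is at most $(1-w)\varphi(\gamma)-ws\varphi_*$. Now let $\gamma\to\infty$ along a sequence with $\varphi(\gamma)\to\varphi_*$. By (2), this bound tends to $\delta(p)\varphi_*\le\delta(p)$.

**Balanced class.** Take $\gamma=1$. Let $N$ equal each of $\pm\ell u_1v_2^T$ and $\pm\ell u_2v_1^T$ with probability $p/2$, and zero otherwise. This law is symmetric and has exposure $p$. By Lemma B.4, the gain is at most $1-2p+2p/\sqrt{1+\ell^2}$. Let $\ell\to\infty$.

**Independent class.** Take $\gamma=1$ and $N=\ell xy^T$, with $x$ and $y$ independent and each carrying a uniform random sign. Up to sign, $x=u_1$ with probability $p$, and otherwise $x$ is uniform on $u_2,\dots,u_m$. Define $y$ likewise from the $v_j$. Since $p\ge1/q$, the exposure is $p$.

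Split according to whether neither, one, or both of $x,y$ lie along the signal. For $\ell>1$, Lemma B.4 bounds the gain by
$$
(1-p)^2+\frac{2p(1-p)}{\sqrt{1+\ell^2}}+\frac{p^2}2\big(\varphi(\ell+1)-\varphi(\ell-1)\big).
$$
The last difference has nonpositive lower limit as $\ell\to\infty$. Otherwise, summing it over $\ell=2,4,6,\dots$ would make $\varphi$ unbounded. ∎

### D.2 Proof of Theorem 4.2

Decreasing $p$ only shrinks the class, so assume $\sqrt2-1<p\le2-\sqrt2$. Suppose that the conclusion fails. Then every gain considered below is positive. Taking $N=0$ shows that $\varphi>0$.

Next, let $N=-(\gamma+\sigma)u_1v_1^T$ with probability $p$, and $N=0$ otherwise. This has exposure $p$, so
$$
(1-p)\varphi(\gamma)>p\,\varphi(\sigma)\qquad\text{for all }\gamma,\sigma>0 .
$$
Setting first $\sigma=1$ and then $\gamma=1$ shows that $\varphi$ is bounded away from zero and from infinity. In particular, $0<\varphi_*<\infty$.

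Finally, use (1) with $w=p/(2-\sqrt2)$. Positivity of (9) for all $\ell$ implies $(1-w)\varphi(\gamma)\ge ws\varphi_*$. Taking the lower limit as $\gamma\to\infty$ and dividing by $\varphi_*$ gives $1-w-ws\ge0$. By (2), this contradicts $p>\sqrt2-1$. ∎

### D.3 Proof of Proposition 4.3

Here the bases are fixed. Choose $w\in(1/\sqrt2,1)$ and $\zeta\in(0,1-w]$ with $(2-\sqrt2)w+\zeta\le p$. Modify (1) by moving probability $\zeta$ from the outcome $N=0$ to the outcome $N=(w\ell s/\zeta)u_1v_1^T$. The new law has mean zero and exposure at most $p$.

For $G=u_1v_1^T$, each outcome other than the four tilted spikes has $\langle G,\Phi_c(G+N)\rangle\le c$. Hence
$$
\limsup_{\ell\to\infty}\ \mathbb E\langle G,\Phi_c(G+N)\rangle\le c\,(1-w-ws)<0 .
$$
Fix $\ell$ for which this expectation is negative.

Let $f(X)=\chi(u_1^TXv_1)$, where $\chi$ is the Huber function with threshold one, and start at $X_0=u_1v_1^T$. While $x_k:=u_1^TX_kv_1\ge1$, the gradient equals $G$. During that time, $x_k$ is a random walk with bounded i.i.d. increments of positive mean. With positive probability, such a walk never falls below its starting point and tends to infinity. ∎

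## E. Analysis of Clipped SGD

### E.1 Proof of Theorem 5.2

Write $G_k=\nabla f(X_k)$ and $Y_k=\Phi_c(g_k)$. Smoothness gives
$$
f(X_{k+1})\le f(X_k)-\frac1{L_F}\Big(\langle G_k,Y_k\rangle-\tfrac12\|Y_k\|_F^2\Big).
$$
Conditionally on the past, (6) and $h(X)\ge c\|X\|_F-c^2$ show that the bracket has mean at least $\delta c\|G_k\|_F-4rc^2$. Summing over $k<K$ yields
$$
\delta\,\mathbb E\|\nabla f(\hat X_K)\|_F\le\frac{L_FF^0}{cK}+4rc .
$$
The stated value of $c$ proves the first claim.

For the second claim, smoothness in the spectral norm and (5) give
$$
\mathbb E f(X_{k+1})\le\mathbb E f(X_k)-\eta\delta\,\mathbb E\|G_k\|_*+\tfrac12L_2\eta^2 .
$$
Sum over $k<K$ and substitute $\eta=\sqrt{2F^0/(L_2K)}$. ∎
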